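# Minimax regret in monotone multiple testing with unrestricted non-target effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trial with two efficacy claims must allocate power without knowing which claim will matter. For a bivariate Gaussian experiment, Li and Dong (2026) showed that the monotone closed test with smallest worst-case regret is unique and nonrandomised, under a common-direction condition that limits how adverse the non-target effects can be. We remove this limit. At levels $\alpha\le1/2$, the conclusion holds for all non-target ranges whenever the product of two reference effects is at least $\frac54(1-\rho)/(1+\rho)$, where $\rho$ is the correlation. At $\alpha=0.025$ it is enough that each planning range contains an effect with marginal power 20%. If the product of the two offset bounds is also at least $0.533$, the minimax procedure is exactly a closed max-$Z$ test. The condition on the effects cannot be dropped: for small effects, randomisation strictly reduces regret. The constant $5/4$ cannot be lowered below $2/\pi$, which is the exact constant for large offsets. For every design without a common direction, the minimax problem reduces to finite mixtures of rules with four cutoffs.

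## 1 Introduction

A trial that tests a treatment in a subgroup and in the full population must divide its error allowance between two claims. The division is fixed before it is known which claim will matter, and the effect in the other population may be absent or harmful. Li and Dong (2026) treated this choice as a minimax problem. Their loss, or regret, is the power given up for the target claim relative to its own marginal test. We ask when the solution is a single nonrandomised rule, and what that rule is.

The criterion belongs to the theory of most stringent tests (van Zwet and Oosterhoff, 1967). Familiar candidates are the step-down procedure of Holm (1979) and the step-up procedure of Dunnett and Tamhane (1992). Lehmann et al. (2005, Theorem 2.1) proved that a step-down procedure is maximin among nonrandomised rules with a different monotonicity property. Their least favourable non-target mean is $-\infty$. Rosset et al. (2022) and Heller et al. (2023) optimised power at finite alternatives. Yang and Yang (2025) showed that linear problems over monotone functions have solutions that mix a few nested upper sets. Their result leaves open the shape of the sets and whether mixing is needed.

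The closest result is Theorem 1 of Li and Dong (2026). It gives a unique nonrandomised minimax rule if both target likelihood ratios increase along one positive direction. The proof rearranges the test along that direction, following Ehrhard (1983). For any effect ranges, no such direction exists once both non-target ranges are wide enough. Li and Dong left that case open.

We obtain three results. First, uniqueness and nonrandomisation hold for all non-target ranges, unless the target effects are small. Second, we determine the form of every minimax rule when there is no common direction, and give an explicit condition under which closed max-$Z$ is exactly minimax. Third, we show that the conclusion is false for small effects. Our threshold for the product of the effects is within a factor of two of the best constant that is uniform in the correlation.

Section 2 states the problem and the results we use. Section 3 presents the theorems, Section 4 applies them to published examples, and Section 5 discusses what remains open. Complete proofs are in the supplement.

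## 2 Statistical formulation and the common-direction condition

### 2.1 Planning families and decision class

We use the model of Li and Dong (2026). The statistics $(X,Y)$ are bivariate normal with unit variances and known correlation $0\le\rho<1$. The null hypotheses state that their respective means are nonpositive. Write $P_0,E_0,f_0$ for probability, expectation and density at mean zero, and $\Phi,\varphi$ for the standard normal distribution function and density. Put

$$
c=\Phi^{-1}(1-\alpha),\qquad s=\sqrt{1-\rho^2},\qquad \kappa=\sqrt{\frac{1-\rho}{1+\rho}},\qquad \lambda(z)=\frac{\varphi(z)}{\Phi(z)} .
$$

The marginal tests are $M_S=1\{X>c\}$ and $M_F=1\{Y>c\}$. Let $\mathcal G=\{x>c\}\cup\{y>c\}$ and $Q=(c,\infty)^2$.

The class $\mathcal U$ consists of the coordinatewise nondecreasing intersection tests $0\le\phi\le1_{\mathcal G}$ with $E_0\phi\le\alpha$. Hypothesis $j\in\{S,F\}$ is rejected when both $\phi$ and $M_j$ reject. These procedures strongly control the familywise error rate. The indicator-valued members dominate all nonrandomised monotone procedures with such control (Li and Dong, 2026, Proposition 1). Rules that agree almost everywhere are identified.

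Each target effect $\mu_j$ lies in an interval $I_j=[\underline\mu_j,\overline\mu_j]\subset(0,\infty)$. The other mean may differ from $\rho\mu_j$ by at most $se_j$, where $e_j\ge0$ is a finite offset bound. By monotonicity, the worst means are

$$
(\mu_S,-\nu_S)\quad\text{and}\quad(-\nu_F,\mu_F),\qquad \nu_j=se_j-\rho\mu_j .
$$

The regret $R_j(\mu_j;\phi)$ is the expectation of $M_j(1-\phi)$ at the corresponding mean. The minimax value is

$$
v_{\rm ran}=\inf_{\phi\in\mathcal U}\ \max_{j}\ \max_{\mu_j\in I_j}R_j(\mu_j;\phi),
$$

and $v_{\rm det}$ is the same infimum over indicators. A rule is called minimax if it attains $v_{\rm ran}$.

### 2.2 Known results and the open case

A common increasing direction exists when

$$
J(\mu_S,\mu_F)=\mu_S\mu_F+\frac{\rho(\mu_Se_F+\mu_Fe_S)}{s}-e_Se_F=\frac{\mu_S\mu_F-\nu_S\nu_F}{s^2}\tag{1}
$$

is positive. We use the following facts from Theorems 1 and S3 of Li and Dong (2026), and from their Lemma S1 and its proof.

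**Proposition 1 (Li and Dong).**

(a) A saddle point exists and $v_{\rm ran}>0$. Every least-favourable prior on the worst means has two support points, one for each target, with effects $\mu_{S,*},\mu_{F,*}$ and weights $q,1-q\in(0,1)$. Every minimax rule is Bayes for this prior. Its two regrets are maximised at these effects, where both equal $v_{\rm ran}$.

(b) For $\phi\in\mathcal U$, extend $R_j(\cdot\,;\phi)$ to the real line. Unless it is identically zero, its derivative is positive on $(-\infty,c]$, vanishes at most once, and is negative beyond any zero.

(c) If a two-point prior with $0<q<1$ has $J>0$, its Bayes rule in $\mathcal U$ is unique, nonrandomised and of size $\alpha$.

Their main theorem deduces a unique nonrandomised minimax rule when $J_0=J(\underline\mu_S,\underline\mu_F)>0$. This condition fails for all large $e_S=e_F$. For any positive offsets, it also fails when both lower endpoints are small enough.

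## 3 Minimax optimality and the form of the test

We first state the optimality result, then describe the rejection regions behind it, and finally show that its hypothesis cannot be removed.

### 3.1 A nonrandomised solution for all offsets

Let $\mu_j^\circ$ be the point of $I_j$ nearest to $c$. By Proposition 1(a) and (b), $\mu_{j,*}\ge\mu_j^\circ$. Define $e_*$ by

$$
\Phi(e_*)\exp(e_*^2/2)=1 .
$$

Then $0.72<e_*<0.73$, so $e_*^2<0.533$.

A *closed max-$Z$ rule* rejects the intersection when $x>a$ or $y>b$, for finite cutoffs $a,b\ge c$. The *equal-regret* closed max-$Z$ rule has size $\alpha$ and equal worst regrets for the two targets. There is at most one such rule (Section S5).

**Theorem 1 (Minimax solution with unrestricted offsets).** *Suppose that $\alpha\le1/2$ and*

$$
\mu_S^\circ\mu_F^\circ\ \ge\ \frac54\,\frac{1-\rho}{1+\rho}.\tag{2}
$$

*Then, for every finite pair $(e_S,e_F)$, we have $v_{\rm det}=v_{\rm ran}$, and the minimax rule is unique, nonrandomised and of size $\alpha$. The same holds at any level if $J(\mu_S^\circ,\mu_F^\circ)>0$.*

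*Under either condition, if $\alpha\le1/2$ and $e_Se_F\ge e_*^2$, the minimax rule is the equal-regret closed max-$Z$ rule.*

Since $J$ increases in both arguments, the second condition includes $J_0>0$. That extension follows directly from Proposition 1. The new content is condition (2) and the identification of the rule.

Condition (2) does not involve the offsets, and it permits arbitrarily small lower endpoints. If $c\ge\sqrt5/2$, it holds at every correlation as soon as both *upper* endpoints are at least $\sqrt5/2\approx1.118$. At $\alpha=0.025$, every effect with marginal power of at least 20% exceeds this value. The theorem therefore covers any conventionally powered design.

### 3.2 The form of the optimal boundary

A *four-cutoff rule* accepts the intersection hypothesis on

$$
\{x\le x_0,\ y\le c\}\ \cup\ \{x\le c,\ y\le y_0\}\ \cup\ \{x\le a,\ y\le b\},\tag{3}
$$

where $c\le a\le x_0<\infty$ and $c\le b\le y_0<\infty$. The choice $a=b=c$ gives a step-up rule. The choice $(a,b)=(x_0,y_0)$ gives closed max-$Z$. In the mixtures below, individual components may have size above or below $\alpha$.

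**Theorem 2 (Form of the minimax rules).**

*(a) At any level, suppose that a least-favourable prior has $J(\mu_{S,*},\mu_{F,*})\le0$. Then every minimax rule is a mixture of nested four-cutoff rules, and some minimax rule mixes at most five. Moreover, $v_{\rm det}=v_{\rm ran}$ if and only if a single four-cutoff rule is minimax.*

*(b) Suppose that $\alpha\le1/2$ and $e_Se_F\ge e_*^2$. Whatever the effect ranges, every minimax rule is a mixture of nested closed max-$Z$ rules, and some minimax rule mixes at most five. Moreover, $v_{\rm det}=v_{\rm ran}$ if and only if the equal-regret closed max-$Z$ rule is minimax.*

Part (a) covers every design not settled by Proposition 1(c), and makes the search for a minimax rule finite-dimensional. Part (b) applies for either sign of $J$.

Part (b) rests on a comparison between the weighted likelihood ratio at a point and its averages on the half-lines below and to the left. For $e_Se_F\ge e_*^2$, the value at the point is smaller than one of the two averages. This excludes any notch in an optimal acceptance region, so the region is a rectangle.

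The same averages explain Theorem 1. When a rectangle is enlarged, the adverse effect of an offset on these averages is limited by an inverse Mills ratio, however large the offset is. The product of the two relevant ratios is at most $2/\pi$. Under (2), two different rectangles cannot both satisfy the first-order conditions for optimality if one contains the other.

### 3.3 When randomisation reduces regret

Let $t>c$ satisfy $P_0\{\max(X,Y)>t\}=\alpha$.

**Theorem 3 (Necessity of an effect threshold).** *Let $\alpha\le1/2$.*

*(a) For any $0\le\rho<1$, suppose that $I_S=I_F$, with upper endpoint below $\kappa\lambda(\kappa t)$. Then $v_{\rm ran}<v_{\rm det}$ for all sufficiently large $e_S=e_F$.*

*(b) For each $K_0>2/\pi$ there is a finite $e_0$, depending only on $K_0$, with the following property. If $\mu_S^\circ\mu_F^\circ\ge K_0\kappa^2$ and $\min(e_S,e_F)\ge e_0$, the equal-regret closed max-$Z$ rule is the unique minimax rule.*

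The improving rule in (a) is explicit. It rejects the intersection when $\max(X,Y)$ exceeds a cutoff slightly above $t$. When the maximum lies between $c$ and that cutoff, it rejects with a constant probability.

Since $t\le\Phi^{-1}(1-\alpha/2)$, we have $\lambda(\kappa t)^2\to2/\pi$ as $\rho\uparrow1$. Hence, at every level $\alpha\le1/2$, Theorem 1 becomes false if $5/4$ is replaced by a constant below $2/\pi$. Part (b) shows that $2/\pi$ is the exact constant for large offsets.

## 4 Numerical illustration

The interval example of Li and Dong (2026) has $\alpha=0.025$, $\rho=\sqrt{0.4}$, $I_S=[1.5,4]$ and $I_F=[2,4.5]$. With a common offset bound $e$, their condition $J_0>0$ fails from $e\approx3.67$ onwards. The two sides of (2) are about $3.92$ and $0.28$. Theorem 1 therefore applies for every $e$, and closed max-$Z$ is minimax for every $e\ge0.73$.

Their asthma planning example also satisfies (2). Table 1 lists the scenarios in which Theorem 1 identifies the minimax value as the regret of closed max-$Z$. In the first two rows, their numerical bounds had left room for a better rule.

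**Table 1.** Regrets in percentage points. The last two columns are the floating-point values reported by Li and Dong (2026).

| Scenario | $e_Se_F$ | Earlier lower bound | Closed max-$Z$ regret, now shown to be minimax |
|---|---|---|---|
| Intervals, $e=0.8$ | 0.64 | 9.036 | 9.041 |
| Asthma, bounds (20, 80) mL | 0.76 | 6.181 | 6.188 |
| Asthma, bounds (40, 80) mL | 1.5 | not reported | 6.312 |
| Asthma, bounds (60, 80) mL | 2.3 | not reported | 6.350 |

At $\alpha=0.025$ and $\rho=\sqrt{0.4}$, the symmetric cutoff is $t\approx2.193$. For a common fixed effect below $0.129$, randomisation helps at large offsets. For a common fixed effect above $0.54$, it never helps.

## 5 Discussion

A common increasing direction is not needed for a unique nonrandomised minimax rule. Wide non-target ranges in fact simplify the solution to a step-down procedure, whose two cutoffs are fixed by size and regret equalisation. This gives a finite-offset counterpart of the maximin theorem of Lehmann et al. (2005), valid against randomised competitors in $\mathcal U$.

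We have not determined the best constant in (2) when all offsets are allowed. It lies between $2/\pi$ and $5/4$. The lower value is approached as $\rho\uparrow1$, so a smaller threshold may hold at a fixed correlation and level. When neither condition of Theorem 1 holds, Theorem 2 does not settle uniqueness. All results concern two hypotheses, known nonnegative correlation, and randomisation confined to the shared intersection test.

## Supplementary material

### S1 Inequalities for the truncated normal distribution

Let $W_z$ have the law of $z-Z$ given $Z\le z$, where $Z$ is standard normal. Its density is $\lambda(z)\exp(zw-w^2/2)$ for $w>0$. Thus $W_z$ increases strictly with $z$ in likelihood-ratio order, and

$$
E\exp(\theta W_z)=\lambda(z)/\lambda(z+\theta).
$$

Put $m(z)=EW_z$ and $\omega(z,e)=\lambda(z+e)/\lambda(z)$. For $e>0$, the function $\omega(z,e)$ lies in $(0,1)$ and decreases strictly in $z$.

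The function $-\log\lambda(z)=\log\int_0^\infty\exp(zw-w^2/2)\,dw$ is convex, with derivative $m(z)>0$. Hence $\lambda$ is decreasing and log-concave. It is also convex on $\mathbb R$ (Sampford, 1953). Jensen's inequality and the tangent bound $\lambda(z-u)\ge\lambda(z)\{1+um(z)\}$ give, for $e,u\ge0$,

$$
e\,m(z)\le\log\frac1{\omega(z,e)},\qquad E\exp(-uW_z)\le\frac1{1+um(z)}.\tag{S1}
$$

**Lemma S1 (Opposite truncation points).** *If $z_1+z_2\ge0$, then*

$$
\lambda(z_1)\lambda(z_2)\le\frac2\pi\le m(z_1)m(z_2).
$$

*If $z_1+z_2>0$ and $e_1,e_2>0$ satisfy $e_1e_2\ge e_*^2$, then $\omega(z_1,e_1)+\omega(z_2,e_2)<1$.*

*Proof.* The first inequality follows from log-concavity and $\lambda(0)^2=2/\pi$. By monotonicity in $z_2$, it suffices to prove the other two, in non-strict form, for $(z_1,z_2)=(z,-z)$.

Take $W_z$ and $W_{-z}$ independent. Change variables to their product $p$ and difference $v$. The Jacobian is $(v^2+4p)^{1/2}$, so the product has density proportional to

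$$
\exp(-p)\int_0^\infty\cosh(zv)\,\frac{\exp(-v^2/2)}{(v^2+4p)^{1/2}}\,dv .
$$

Its ratio to the density at $z=0$ is proportional to the mean of $\cosh(zv)$ under the weight $\exp(-v^2/2)(v^2+4p)^{-1/2}$ on $v>0$.

For $p'>p$, the ratio $(v^2+4p)/(v^2+4p')$ increases in $v$. The normalised weights therefore increase with $p$ in likelihood-ratio order, and the mean of $\cosh(zv)$ is nondecreasing in $p$. Consequently the product is stochastically smallest at $z=0$, and

$$
E(W_z^n)\,E(W_{-z}^n)\ge\{E(W_0^n)\}^2,\qquad n\ge1 .
$$

The case $n=1$ gives $m(z)m(-z)\ge2/\pi$.

Write $\omega_1=\omega(z,e_1)$, $\omega_2=\omega(-z,e_2)$ and $\bar e=\sqrt{e_1e_2}$. Expand the moment generating functions and apply the Cauchy–Schwarz inequality:

$$
\Big(\frac1{\omega_1}-1\Big)\Big(\frac1{\omega_2}-1\Big)\ge\Big\{\sum_{n\ge1}\frac{\bar e^{\,n}E(W_0^n)}{n!}\Big\}^2=\{2\Phi(\bar e)\exp(\bar e^2/2)-1\}^2\ge1 .
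$$

This rearranges to $\omega_1+\omega_2\le1$. ∎

### S2 The penalised problem and conditional scores

Fix $\mu_S,\mu_F>0$, $0<q<1$ and $k>0$. Put

$$
z_S=\frac{y-\rho x}s,\qquad z_F=\frac{x-\rho y}s,\qquad\text{so that}\quad z_S+z_F=\kappa(x+y).
$$

The likelihood ratios of the worst means with respect to $P_0$ are

$$
L_S=\exp(\mu_Sx-\mu_S^2/2-e_Sz_S-e_S^2/2),\qquad L_F=\exp(\mu_Fy-\mu_F^2/2-e_Fz_F-e_F^2/2).
$$

Let $h_S=qM_SL_S/k$, $h_F=(1-q)M_FL_F/k$ and $h=h_S+h_F$.

An *acceptance set* is a lower set containing $(-\infty,c]^2$. The boundary of a lower set is null, so we pass to closures without comment. Define

$$
\Lambda(A)=\int_A(h-1)f_0=\frac{qR_S+(1-q)R_F}{k}-P_0(A),\tag{S2}
$$

where the regrets are those of the rule $1-1_A$. Call $A$ *optimal* if it minimises $\Lambda$. If $\psi$ is nonincreasing, takes values in $[0,1]$ and equals one on $(-\infty,c]^2$, then

$$
E_0[\psi(h-1)]=\int_0^1\Lambda(\{\psi\ge u\})\,du\ \ge\ \inf\Lambda .\tag{S3}
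$$

Also $\Lambda(A\cup A')+\Lambda(A\cap A')=\Lambda(A)+\Lambda(A')$. Hence unions and intersections of two optimal sets are optimal, a standard lattice argument (Topkis, 1978).

**Lemma S2 (Reduction to sets).** *Take $q,\mu_S,\mu_F$ from a least-favourable prior. There is $k>0$ such that every minimax rule $\phi$ has size $\alpha$, and $\{\phi\le u\}$ is optimal for almost every $u\in(0,1)$.*

*Proof.* Put $H=qM_SL_S+(1-q)M_FL_F$. Let $B(\gamma)$ be the supremum of $E_0[\phi H]$ over nondecreasing $0\le\phi\le1_{\mathcal G}$ with $E_0\phi\le\gamma$. The function $B$ is concave, and every minimax rule attains $B(\alpha)$.

We have $H>0$ on $\mathcal G$ and $P_0(\mathcal G)>\alpha$. Mixing with $1_{\mathcal G}$ therefore strictly improves any rule of size at most $\alpha$. Thus minimax rules have size $\alpha$, and $B$ has a supporting line at $\alpha$ with slope $k>0$.

It follows that each minimax rule maximises $E_0[\phi(H-k)]$ without the size constraint. Equality then holds in (S3) for $\psi=1-\phi$, which proves the claim. ∎

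Li and Dong (2026, Section S4) average the likelihood ratio over half-lines that end at height $c$. We let the endpoint vary, and define

$$
T_S(x,y)=E_0\Big[\frac{qL_S}k\,\Big|\,X=x,\ Y\le y\Big]=\frac qk\exp(\mu_Sx-\mu_S^2/2)\,\frac{\Phi(z_S+e_S)}{\Phi(z_S)} .\tag{S4}
$$

Define $T_F$ by interchanging the coordinates and replacing $q$ by $1-q$. The last ratio in (S4) is at least one and is nonincreasing in $z_S$. Hence $T_S$ increases in $x$ and is nonincreasing in $y$. Direct substitution gives

$$
h_j=M_j\,\omega(z_j,e_j)\,T_j,\qquad j\in\{S,F\}.\tag{S5}
$$

Every optimal set is bounded above in both coordinates. Indeed, (S4) shows that for large $x$ the null average of $h$ exceeds one on every vertical section of a lower set. Deleting those sections would reduce $\Lambda$. The same applies to large $y$.

### S3 The shape of optimal sets

**Lemma S3 (Rectangles).** *If $\alpha\le1/2$ and $e_Se_F\ge e_*^2$, every optimal set is $(-\infty,a]\times(-\infty,b]$ for some finite $a,b\ge c$.*

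*Proof.* Let $A$ be optimal, with coordinate suprema $a,b$. Consider a point $(x,y)\notin A$ with $x<a$ and $y<b$. It lies in $\mathcal G$.

Suppose that $x>c$ and $T_S(x,y)>1$. The part of $A$ to the right of $x$ has positive measure, since $x<a$. Each of its vertical sections has the form $\{x'\}\times(-\infty,y']$ with $x'>x$ and $y'\le y$. The null average of $h$ on that section is at least $T_S(x',y')\ge T_S(x,y)>1$. Deleting this part reduces $\Lambda$, a contradiction.

Hence $T_S(x,y)\le1$ if $x>c$, and similarly $T_F(x,y)\le1$ if $y>c$. By (S5),

$$
h(x,y)\le M_S\,\omega(z_S,e_S)+M_F\,\omega(z_F,e_F).
$$

If only one indicator equals one, the right side is less than one. If both do, then $z_S+z_F>2\kappa c\ge0$, and Lemma S1 gives the same conclusion.

Thus $h<1$ throughout the open set $\{x<a,\ y<b\}\setminus A$. If this set were nonempty, adding it to $A$ would reduce $\Lambda$. ∎

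**Lemma S4 (Four cutoffs).** *If $J(\mu_S,\mu_F)\le0$, every optimal set has the form (3).*

*Proof.* The hypothesis forces $e_S,e_F>0$. Let $A$ be optimal.

*Step 1: flattening.* This step adapts the covariance argument in Section S4 of Li and Dong (2026). Let $p=(p_1,p_2)$ be a boundary point of $A$ with $p_1\ge c$. Let $-\infty\le y_-<p_2$, and suppose that $h$ decreases strictly in $y$ on $\Omega=(p_1,\infty)\times(y_-,p_2]$. We claim that

$$
A\cap\Omega=(p_1,x_1]\times(y_-,p_2]\quad\text{for some }x_1\ge p_1 .
$$

Put $g(x)=P_0\{(x,Y)\in A\mid X=x,\ y_-<Y\le p_2\}$. As $x$ grows, the sections of $A$ shrink. The conditional law of $Y$ increases stochastically, because $\rho\ge0$. Hence $g$ is nonincreasing.

Let $\psi$ equal $g(x)$ on $\Omega$ and $1_A$ elsewhere. Points to the left of $\Omega$ belong to $A$, and points above $\Omega$ do not. Points directly below a section with $g(x)>0$ belong to $A$. Therefore $\psi$ is nonincreasing.

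On each section, $\psi$ and $1_A$ have the same null mass. If $0<g(x)<1$, then $1_A$ places this mass where $h$ is largest, so $\psi$ has strictly smaller cost. By (S3), $g\in\{0,1\}$ almost everywhere. This proves the claim, which also holds with the coordinates interchanged.

*Step 2: the strips.* Let $a,b$ be the coordinate suprema of $C=A\cap Q$, with $a=b=c$ if $C$ is empty. Both $(a,c)$ and $(c,b)$ are boundary points of $A$. In the strip $\{x>c,\ y\le c\}$, the function $h=h_S$ decreases strictly in $y$.

Step 1 with $p=(a,c)$ and $y_-=-\infty$ shows that $A$ meets this strip in $(c,x_0]\times(-\infty,c]$, with $x_0\ge a$. The other strip is treated in the same way.

*Step 3: the quadrant.* It remains to show that a nonempty $C$ is a rectangle. The ratio $r=(1-q)L_F/(qL_S)$ decreases strictly in $x$ and increases strictly in $y$. On $Q$,

$$
\partial_xh=\frac{h_S}s(s\mu_S+\rho e_S-re_F),\qquad \partial_yh=\frac{h_S}s\{r(s\mu_F+\rho e_F)-e_S\}.
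$$

Put $r_0=e_S/(s\mu_F+\rho e_F)$. The condition $J\le0$ is equivalent to $s\mu_S+\rho e_S\le r_0e_F$. Hence $\partial_yh<0$ where $r<r_0$, while $\partial_xh<0<\partial_yh$ where $r>r_0$.

If $r(c,b)\le r_0$, Step 1 with $p=(c,b)$ and $y_-=c$ shows that $C$ is a rectangle. If $r(a,c)\ge r_0$, the interchanged version does so.

Otherwise the boundary curve from $(c,b)$ to $(a,c)$ contains a point $p$ with $r(p)=r_0$. Applying Step 1 on both sides of $p$ gives

$$
C=\{(c,p_1]\times(c,b']\}\cup\{(c,a']\times(c,p_2]\}
$$

for some $a'\ge p_1$ and $b'\ge p_2$. This is a rectangle unless $c<p_1<a'$ and $c<p_2<b'$.

In that case, adding a small square at the inner corner $p$ leaves a lower set, so optimality gives $h(p)\ge1$. Deleting a small square at the outer corner $(p_1,b')$ likewise gives $h(p_1,b')\le1$. But $h$ increases strictly along the vertical segment from $p$ to $(p_1,b')$, a contradiction. ∎

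### S4 Uniqueness without a common direction

**Lemma S5 (Uniqueness).** *Let $\alpha\le1/2$ and $J(\mu_S,\mu_F)\le0$, and put $K=\mu_S\mu_F/\kappa^2$. There is at most one optimal set in each of the following cases:*

*(i) $K\ge5/4$;*

*(ii) $K\ge K_0>2/\pi$ and $\min(e_S,e_F)\ge e_0$, for a suitable $e_0$ depending only on $K_0$.*

*Proof.* By (1), $\nu_S\nu_F\ge\mu_S\mu_F$. Since $\nu_j\ge-\rho\mu_j$, both $\nu_j$ are positive. The Cauchy–Schwarz inequality gives

$$
s^2e_Se_F=(\nu_S+\rho\mu_S)(\nu_F+\rho\mu_F)\ge(1+\rho)^2\mu_S\mu_F .
$$

Thus $e_Se_F\ge K>2/\pi>e_*^2$, and all optimal sets are rectangles by Lemma S3.

Suppose that two of them differ. By taking an intersection, we may assume that their corners are $(a,b)$ and $(a+w_S,b+w_F)$, with $w_S,w_F\ge0$ not both zero.

*Step 1: first-order conditions.* Define the cross score

$$
V_S(x,y)=E_0[h_F\mid X=x,\ Y\le y],
$$

and define $V_F$ symmetrically. For $x>c$, the null average of $h$ on the half-line below $(x,y)$ is $T_S+V_S$. Adding or deleting a thin vertical strip shows that every optimal rectangle with corner $(a',b')$ satisfies

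$$
(T_S+V_S)(a',y)\ge1\quad(y\le b'),\qquad (T_S+V_S)(a',b')\le1\quad\text{if }a'>c .\tag{S6}
$$

The symmetric statements hold for $F$.

Since $h_F$ is nondecreasing in $y$, so is $V_S$. A translation by $(w,\rho w)$, with $w\ge0$, leaves $z_S$ unchanged. It multiplies $L_S$ by $\exp(\mu_Sw)$ and $L_F$ by $\exp(-\nu_Fw)$, and it cannot decrease $M_F$. Hence

$$
T_S(x+w,y+\rho w)=\exp(\mu_Sw)\,T_S(x,y),\qquad V_S(x+w,y+\rho w)\ge\exp(-\nu_Fw)\,V_S(x,y).\tag{S7}
$$

From now on, $T_j,V_j,z_j$ without arguments are evaluated at $(a,b)$. Write $\lambda_j=\lambda(z_j)$, $m_j=m(z_j)$ and $\omega_j=\omega(z_j,e_j)$. Lemma S1 applies, because $z_S+z_F=\kappa(a+b)\ge0$.

*Step 2: comparing the rectangles.* Suppose that $w_S>0$, and put $\xi=(w_F-\rho w_S)/s$. We show that

$$
(\mu_S-\nu_FV_S/T_S)\,w_S\le\lambda_S(1-\omega_S)\max(\xi,0).\tag{S8}
$$

First let $\xi\ge0$. The function $\log\{\Phi(z+e_S)/\Phi(z)\}$ has derivative $\lambda(z+e_S)-\lambda(z)$. It is convex because $\lambda$ is convex, and its slope at $z_S$ is $-\lambda_S(1-\omega_S)$. Apply (S6) at the larger corner, then (S4), (S7) and the monotonicity of $V_S$:

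$$
1\ge T_S\exp\{\mu_Sw_S-\lambda_S(1-\omega_S)\xi\}+V_S\exp(-\nu_Fw_S).
$$

Now $\exp(x)\ge1+x$ and $T_S+V_S\ge1$ give (S8).

If $\xi<0$, put $y=b+s\xi<b$. The larger corner is then $(a+w_S,y+\rho w_S)$. By (S6) and (S7),

$$
\begin{aligned}
1&\ge T_S(a,y)\exp(\mu_Sw_S)+V_S(a,y)\exp(-\nu_Fw_S)\\
&\ge1+w_S\{\mu_ST_S(a,y)-\nu_FV_S(a,y)\}.
\end{aligned}
$$

Since $T_S(a,y)\ge T_S$ and $V_S(a,y)\le V_S$, (S8) follows again.

*Step 3: bounding the cross score.* We show that

$$
\frac{\nu_FV_S}{\mu_ST_S}\le\frac{\pi}{2K}\,\omega_F\log\frac1{\omega_F}.\tag{S9}
$$

If $b=c$, then $V_S=0$. Otherwise (S6) gives $T_F\le1$, so $h_F(a,b)\le\omega_F$ by (S5).

Given $X=a$ and $Y\le b$, the variable $Y$ has the law of $b-sW_{z_S}$. Put $u=s\mu_F+\rho e_F$, so that $\partial_y\log L_F=u/s$. By (S1),

$$
V_S\le\omega_F\,E\exp(-uW_{z_S})\le\frac{\omega_F}{1+um_S}.
$$

Since $T_S\ge1-V_S$, it follows that $V_S/T_S\le\omega_F/(um_S)$.

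Next,

$$
s^2e_Fu=(\nu_F+\rho\mu_F)(\mu_F+\rho\nu_F)\ge(1+\rho)^2\mu_F\nu_F ,
$$

so $\mu_F\nu_F\le\kappa^2e_Fu$. Therefore

$$
\frac{\nu_FV_S}{\mu_ST_S}\le\frac{\mu_F\nu_F\,\omega_F}{K\kappa^2\,u\,m_S}\le\frac{e_Fm_F\,\omega_F}{K\,m_Sm_F}.
$$

The first bound in (S1) and the inequality $m_Sm_F\ge2/\pi$ give (S9).

*Step 4: a scalar inequality.* Put $\zeta=(\lambda_S\lambda_F/K)^{1/2}$. We claim that

$$
\zeta(1-\omega_j)+\frac\pi{2K}\,\omega_j\log\frac1{\omega_j}<1,\qquad j\in\{S,F\}.\tag{S10}
$$

In case (i), Lemma S1 gives $\zeta\le\{8/(5\pi)\}^{1/2}<0.72$. Also $\pi/(2K)<1.26$. The maximum of $0.72(1-\omega)+1.26\,\omega\log(1/\omega)$ over $0<\omega<1$ is

$$
0.72+1.26\exp(-11/7)<0.99 .
$$

In case (ii), the second term of (S10) is at most $\pi^2\exp(-1)/4<0.91$. The claim therefore holds if $\zeta\le0.09$.

Otherwise $\lambda_S\lambda_F$ exceeds an absolute positive constant. For each $j$ we have $\lambda_S\lambda_F\le\lambda(z_j)\lambda(-z_j)$, and the right side tends to zero as $|z_j|\to\infty$. Hence $z_S,z_F\ge-z_0$ for an absolute constant $z_0$. By (S1), $\omega_j\le\exp\{-e_0m(-z_0)\}$. Since $\zeta\le\{2/(\pi K_0)\}^{1/2}<1$, (S10) holds once $e_0$ is large enough.

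*Step 5: contradiction.* By (S8)–(S10), $w_S>0$ implies

$$
0<\mu_S\,\zeta(1-\omega_F)\,w_S<\lambda_S(1-\omega_S)(w_F-\rho w_S)/s .
$$

In particular $w_F>0$. The symmetric implication also holds, so both increments are positive and both inequalities apply. Multiply them and use

$$
(w_F-\rho w_S)(w_S-\rho w_F)\le(1-\rho)^2w_Sw_F .
$$

The result is $\mu_S\mu_F\zeta^2<\kappa^2\lambda_S\lambda_F$. By the definitions of $K$ and $\zeta$, the two sides are equal. ∎

### S5 Proofs of the main results

Fix a least-favourable prior, and take $k$ from Lemma S2. We begin with two observations.

*The value $v_{\rm det}$ is attained.* By Helly's selection theorem, a minimising sequence of monotone indicators has a subsequence that converges almost everywhere to a monotone indicator. The size and each regret converge by dominated convergence, so the limit attains $v_{\rm det}$.

*There is at most one equal-regret closed max-$Z$ rule.* We use the comparison in Section S10 of Li and Dong (2026). Take two rules of size $\alpha$ with cutoffs $a<a'$, so that $b>b'$. The sets $(a,a']\times(-\infty,b']$ and $(-\infty,a]\times(b',b]$ have equal positive null probability.

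The function $M_SL_S$ exceeds $L_S(a,b')$ on the first set and is at most that value on the second. Moving to $(a',b')$ therefore strictly increases $R_S$ at every positive effect. By symmetry it strictly decreases $R_F$. The two worst regrets can thus be equal for at most one rule.

**Proof of Theorem 2.** A minimax rule satisfies $\phi=\int_0^11\{\phi>u\}\,du$. By Lemma S2, almost every component has an optimal acceptance set. Lemma S4 gives its form in (a), and Lemma S3 gives its form in (b).

To obtain a finite mixture, we use Carathéodory's theorem on nested level sets, in the spirit of Yang and Yang (2025). Associate with each optimal component the vector

$$
\big(\text{size},\ R_S(\mu_{S,*}),\ R_S'(\mu_{S,*}),\ R_F'(\mu_{F,*})\big)\in\mathbb R^4 .
$$

The average of these bounded vectors is a convex combination of at most five of them. The corresponding mixture has size $\alpha$ and the same three regret quantities as $\phi$. All components have the same cost, so (S2) shows that $R_F(\mu_{F,*})$ is also preserved.

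By Proposition 1(b), the sign of the derivative at a point of $I_j$ determines whether that point maximises the regret over $I_j$. The mixture therefore has worst regret $v_{\rm ran}$.

If $v_{\rm det}=v_{\rm ran}$, the indicator attaining $v_{\rm det}$ is minimax. Its acceptance set is then optimal and has the stated form. It has size $\alpha$ and equal worst regrets, so in (b) it is the equal-regret closed max-$Z$ rule. The converse implications are immediate. ∎

**Proof of Theorem 1.** Recall that $\mu_{j,*}\ge\mu_j^\circ$. If $J(\mu_{S,*},\mu_{F,*})>0$, Proposition 1(a) and (c) give a unique nonrandomised minimax rule of size $\alpha$. This case always occurs when $J(\mu_S^\circ,\mu_F^\circ)>0$.

Otherwise (2) gives $\mu_{S,*}\mu_{F,*}/\kappa^2\ge5/4$. By Lemmas S2 and S5(i), there is exactly one optimal set $A$. Every minimax rule has almost all its level sets equal to $A$, so it equals $1-1_A$. It has size $\alpha$ by Lemma S2.

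In both cases $v_{\rm det}=v_{\rm ran}$. The last assertion follows from Theorem 2(b). ∎

**Proof of Theorem 3.** For (b), repeat the preceding proof with Lemma S5(ii), taking $e_0\ge e_*$.

For (a), write $I=I_S=I_F$, with upper endpoint $\overline\mu$, and let $e=e_S=e_F\ge e_*$. Put $\phi_a=1\{\max(X,Y)>a\}$. By symmetry, $\phi_t$ is the equal-regret closed max-$Z$ rule. By Theorem 2(b), it suffices to find a member of $\mathcal U$ with smaller worst regret than $\phi_t$.

The null acceptance probability $p(a)=1-E_0\phi_a$ has derivative $2\varphi(a)\Phi(\kappa a)$. For fixed $a\ge c$, as $e\to\infty$, both regrets of $\phi_a$ converge, uniformly over $\mu\in I$, to

$$
R_\infty(a,\mu)=\Phi(a-\mu)-\Phi(c-\mu).
$$

Moreover,

$$
\frac{\partial_aR_\infty(a,\mu)}{p'(a)}=\frac{\exp(\mu a-\mu^2/2)}{2\Phi(\kappa a)} ,
$$

and the logarithmic derivative of this ratio in $a$ is $\mu-\kappa\lambda(\kappa a)$.

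Choose $t'>t$ with $\overline\mu<\kappa\lambda(\kappa t')$. Since $\lambda$ is decreasing, the logarithmic derivative is negative for all $a\in[c,t']$ and $\mu\in I$. On this range, $R_\infty$ is therefore a strictly concave function of $p(a)$.

Choose $\gamma\in(0,1)$ with $\gamma p(c)+(1-\gamma)p(t')=p(t)$. The rule $\gamma\phi_c+(1-\gamma)\phi_{t'}$ belongs to $\mathcal U$. By strict concavity, its limiting regret is below $R_\infty(t,\mu)$ for every $\mu\in I$. Compactness of $I$ and uniform convergence show that its worst regret is strictly smaller than that of $\phi_t$ for all large $e$. ∎
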